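# Collaborative Causal Inference under a Bit Budget: Exact Variances between Meta-analysis and Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Karimireddy and Jordan (2024) proved that heterogeneous sites estimate an average treatment effect at least as precisely by collaborative weighting as by meta-analysis. Their theorem requires every site to know its propensity scores and publish them exactly.

We determine what is possible with $N$ individuals and $B$ communicated bits, when the outcome regressions are $s$-smooth in dimension $d<2s$. For finitely valued propensity scores and constant noise variance, we find the exact minimax variance on both sides of the threshold $B=N^{d/(2s)}$. Above it, the answer is the collaborative variance. Below it, down to logarithmic budgets, the answer is a new quantity between the collaborative and meta-analytic variances. One round attains both values, and interaction improves neither. Above the threshold, no knowledge or smoothness of the propensity scores is needed. We also obtain the minimax rate at every budget: up to constants for arbitrary propensity scores, and up to logarithms for propensity scores of limited variation.

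## 1 Introduction

Hospitals that cannot pool their records usually combine evidence by meta-analysis. Guo, Karimireddy and Jordan (2024), henceforth GKJ, proposed instead to weight each record by the inverse of the *sum* of all sites' propensity scores. Their main theorem states that this Clb-IPW estimator is asymptotically normal whenever the sites jointly cover the target population. When meta-analysis is also available, it gives
$$v^2_{\rm Clb}\le v^2_{\rm Meta}.\tag{1}$$

The two sides of (1) use different resources. Meta-analysis sends a few numbers, whereas Clb-IPW sends entire functions, assumed known. The inequality does not say whether either method uses its resources well, and GKJ leave communication-efficient optimal weighting open.

We replace (1) with an optimality theorem. From the joint law of the sites' propensity scores we define three variances, normalized per arm and per unit of noise variance, and prove
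$$V_{\rm Clb}\le V_{\rm Loc}\le V_{\rm Meta},\qquad 
\text{minimax variance}=\begin{cases}V_{\rm Loc},&\log N\ll B\ll N^{d/(2s)},\\ V_{\rm Clb},&B\gg N^{d/(2s)}.\end{cases}\tag{2}$$

Our results strengthen (1) in three ways. First, the constants in (2) are optimal among all interactive protocols, and $V_{\rm Loc}$ can lie strictly between the other two (Theorem 2). Second, the collaborative variance is attainable in one round, in any dimension, with unknown and merely measurable propensity scores (Theorem 3). Third, we find the minimax rate at every budget (Theorem 4). The price is a regularity assumption on the outcomes and the covariate density, which the oracle theorem of GKJ does not need.

## 2 Problem Setup

**Example 1 (Overlapping trials).** Two trials of one drug use different eligibility rules. Some patients qualify only for the first, some only for the second, and the rest for both. Neither trial identifies the population effect. Adding their contributions counts the overlap twice, and neither trial knows where the overlap lies.

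We use the sampling-selecting framework of GKJ with a fixed number $K\ge2$ of sites.

1. *Sampling.* Draw $N$ independent copies of $(X,Y(1),Y(0),S)$, where $X\sim P$ and $S\in([K]\times\{0,1\})\cup\{\emptyset\}$. The propensity scores are $e^{(k,z)}(x)=\mathbb P(S=(k,z)\mid X=x)$.
2. *Selecting.* Site $k$ receives $(i,X_i,z,Y_i)$, with $Y_i=Y_i(z)$, whenever $S_i=(k,z)$.

An independent sample $X_1^t,\dots,X_n^t$ from $P$ is public. Write $P_n$ for its empirical law and $Pf=\int f\,dP$. Put
$$m_z(x)=\mathbb E[Y(z)\mid X=x],\quad \sigma_z^2(x)={\rm Var}(Y(z)\mid X=x),\quad \bar e_z=\sum_ke^{(k,z)}.$$
The target is $\tau=\mu_1-\mu_0$, where $\mu_z=Pm_z$. Fix $c\in(0,1/4]$, $L\ge1$ and $s>d/2$, and set $\gamma=2s/d>1$. We treat these constants and $N$ as known, and assume $n\ge cN$.

**Assumption 1 (Unconfoundedness).** $(Y(1),Y(0))\perp S\mid X$.

**Assumption 2 (Overall overlap).** $\bar e_z\ge c$ for $z=0,1$.

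**Assumption 3 (Regularity).** $P$ has a density on $[0,1]^d$ with values in $[1/L,L]$. The noise satisfies $\mathbb E[e^{u(Y(z)-m_z(X))}\mid X]\le e^{L^2u^2/2}$ for all real $u$. Each $m_z$ lies in the Hölder ball $\mathcal H$: its derivatives of orders $0,\dots,\ell=\lceil s\rceil-1$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

Let $\mathcal P$ be the class of these models.

In a *$B$-bit protocol*, the sites write at most $B$ bits in total on a public board. They may interact arbitrarily and use private and public randomness. The estimate depends only on the board, the public sample and the public randomness. In a *one-round* protocol, no site reads the board. In a *locally informed* protocol, site $k$ is also given its own functions $e^{(k,1)},e^{(k,0)}$.

We write $a\ll b$ for $a/b\to0$. Constants $C$ may depend on fixed model parameters, but not on $N,n,B$. When one arm is fixed, we abbreviate $e^{(k,z)},\bar e_z,m_z,\mu_z$ to $e_k,\bar e,m,\mu$, and put $\mathcal D_k=\{i:S_i=(k,z)\}$ and $\varepsilon_i=Y_i-m(X_i)$.

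### 2.1 Related Work

Federated estimators of causal effects include those of Xiong et al. (2021), Han, Shen and Zubizarreta (2023), and Khellaf, Bellet and Josse (2024, 2025). Like GKJ, these papers analyze particular procedures. Weights that sum to one across samplers are familiar from multiple importance sampling, where the Clb weights are called the balance heuristic (Veach and Guibas, 1995).

For pooled data, outcome smoothness is known to be able to replace propensity smoothness (Hirshberg, Maleki and Zubizarreta, 2019). Holzmann and Meister (2024) obtain the parametric rate for $s\ge d/2$ with a rough design density. The new content of Theorem 3 is therefore its communication cost. The construction combines Bakhvalov's (1959) control variates with stochastic quantization as in Alistarh et al. (2017). One upper bound in Theorem 4 also uses multilevel Monte Carlo (Heinrich, 2001).

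Zhu and Lafferty (2018) and Szabó and van Zanten (2020) give bit-constrained regression rates for identically distributed machines. Our lower bounds come from differences between sites. They use the correlation inequality of Hadar, Liu, Polyanskiy and Shayevitz (2019), whose approach Liu (2021) extended to density estimation with features split between two parties. Lemma A.4 adapts the variance decomposition of Sawettamalya and Yu (2026).

## 3 Collaborative Weighting with Short Messages

In this section the sites are locally informed, as in the main theorem of GKJ, and their propensity scores take finitely many values.

### 3.1 The Loc estimator

Fix an arm, and let $\Lambda$ be the law of $\omega=(e_1(X),\dots,e_K(X))$. Call real weights $w_k(\omega)$ *admissible* if, on the support of $\Lambda$, they sum to one and $w_k=0$ whenever $\omega_k=0$. Weighting the residuals of site $k$ by $w_k/e_k$ gives the variance factor
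$$V(w)=\mathbb E_\Lambda\sum_k\frac{w_k(\omega)^2}{\omega_k},\qquad 0/0:=0.$$
We minimize $V$ over three sets of admissible weights, with $\min\emptyset=\infty$:

- all weights, giving $V_{\rm Clb}(\Lambda)$;
- *local* weights, for which $w_k$ depends only on $\omega_k$, giving $V_{\rm Loc}(\Lambda)$;
- constant weights, giving $V_{\rm Meta}(\Lambda)$.

**Proposition 1.** *We have*
$$\mathbb E\frac1{\sum_k\omega_k}=V_{\rm Clb}\le V_{\rm Loc}\le V_{\rm Meta}=\Big(\sum_k\frac1{\mathbb E[1/\omega_k]}\Big)^{-1}.$$
*The first inequality is an equality if and only if every share $\omega_k/\sum_r\omega_r$ is a function of $\omega_k$. The second is an equality whenever the support of $\Lambda$ is a Cartesian product. Moreover, some function $g(\omega)$ satisfies*
$$\mathbb Eg=1,\qquad \sum_k\mathbb E\big[\omega_k\,\mathbb E(g\mid\omega_k)^2\big]=1/V_{\rm Loc}.\tag{3}$$

The outer quantities are the regression-adjusted versions of the variances in (1), with meta-analysis optimized separately in each arm.

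Three cases show the range of $V_{\rm Loc}$.

- For disjoint domains, $V_{\rm Loc}=V_{\rm Clb}$.
- In Example 1, with support $\{(c,0),(0,c),(c,c)\}$, local weights would need $w_1(c)=w_2(c)=1=w_1(c)+w_2(c)$. Hence $V_{\rm Loc}=\infty$.
- Let a uniformly chosen pair among three sites cover each point. Let their two scores be independent and uniform on $\{a,b\}$, with $a\ne b$ positive. All nonzero local weights must equal $1/2$, so
$$V_{\rm Clb}=\frac1{8a}+\frac1{8b}+\frac1{2(a+b)}<V_{\rm Loc}=\frac1{4a}+\frac1{4b}<V_{\rm Meta}=\infty.$$

The following protocol learns the best local weights in one round.

**Algorithm 1 (Loc).** Fix $R\le n$ and $N_0=\lceil\sqrt N\rceil$. In each arm:

1. Site $k$ uses its records with $i\le N_0$ to fit a histogram regression $f_k$ on about $\sqrt{N_0}$ equal cubes, truncated to $[-L,L]$.
2. For each positive value $a$ of $e_k$, it computes
$$\hat\mu_{ka}=P_n[\mathbf 1\{e_k=a\}f_k]+\frac1{(N-N_0)a}\sum_{i\in\mathcal D_k,\ i>N_0}\mathbf 1\{e_k(X_i)=a\}\{Y_i-f_k(X_i)\}.$$
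It sends $a$ and $\hat\mu_{ka}$, truncated to $[-L-1,L+1]$ and rounded up to multiples of $1/N$. It also reports which value $e_k$ takes at each of $X^t_1,\dots,X^t_R$.
3. The server computes the optimal local weights $\hat w$ for the empirical law of the $R$ reported vectors. It sets $\hat\mu=\sum_{k,a}\hat w_k(a)\hat\mu_{ka}$.

Output $\hat\mu_1-\hat\mu_0$ truncated to $[-2L,2L]$. Output zero if a step is undefined or would exceed the budget.

### 3.2 The exact minimax variance

Fix $\sigma\in(0,L]$ and finitely supported laws $\Lambda_1,\Lambda_0$ on $\{\omega\ge0:c\le\sum_k\omega_k\le1/2\}$. Let $\mathcal P_N(\Lambda)$ consist of the models in $\mathcal P$ such that, in each arm $z$:

- $\sigma_z^2\equiv\sigma^2$;
- the vector $(e^{(k,z)}(X))_k$ takes values in the support of $\Lambda_z$, each with probability within $1/\log N$ of its $\Lambda_z$-mass.

Thus the frequencies of the strata are specified, but their locations are not. Define
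$$\mathcal M_N(B)=\inf\ \sup_{\mathcal P_N(\Lambda)}N\,\mathbb E(\hat\tau-\tau)^2,$$
where the infimum is over locally informed $B$-bit protocols.

**Theorem 2 (Exact minimax variance).** *Suppose $n/N\to\infty$. Then*
$$\lim_{N\to\infty}\mathcal M_N(B)=\begin{cases}\sigma^2\{V_{\rm Loc}(\Lambda_1)+V_{\rm Loc}(\Lambda_0)\},&\log N\ll B\ll N^{d/(2s)},\\[2pt] \sigma^2\{V_{\rm Clb}(\Lambda_1)+V_{\rm Clb}(\Lambda_0)\},&B\gg N^{d/(2s)}.\end{cases}$$
*The first limit may be infinite. When it is finite, Algorithm 1 attains it. Algorithm 2 below attains the second. Both use one round, and neither needs to know $\Lambda_1,\Lambda_0$ or $\sigma$.*

For product supports, the theorem says that meta-analysis is exactly minimax below the threshold. In general, raising the budget from just above $\log N$ to just below $N^{d/(2s)}$ brings no first-order gain.

The reason is that a short transcript cannot detect whether two sites see the same small, rapidly varying outcome signal. The proof replaces that shared signal by independent copies, one site at a time. The Fisher information that remains is the sum in (3).

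## 4 Incorporating Outcome Models

We now allow arbitrary propensity scores, unknown even to their own sites.

### 4.1 A one-round estimator without propensity models

The server builds a coarse outcome model and corrects it at a small number of target points. Each site encodes its corrections relative to its own coarse fit, so no feedback is needed.

Fix an arm. For a cube $Q$ of volume $|Q|$, let $\phi_Q\in\mathbb R^q$ be the rescaling to $Q$ of a fixed orthonormal basis $\phi$ of the polynomials of degree at most $\ell$ on $[0,1]^d$. Its first entry is $1$. Put
$$\beta_Q(f)=\frac1{|Q|}\int_Q\phi_Qf\,dx,\qquad \hat G_{kQ}=\frac1{N|Q|}\sum_{i\in\mathcal D_k,\,X_i\in Q}\phi_Q(X_i)\phi_Q(X_i)^\top .$$
When $\hat G_{kQ}$ is invertible, let $\hat\beta_{kQ}$ be site $k$'s least squares coefficient on $Q$.

Given $\eta>0$, call site $k$ *active* in $Q$ if $\lambda_{\min}(\hat G_{kQ})\ge\eta$. For an active site, obtain $H_{kQ}$ by truncating the entries of $\hat G_{kQ}$ to $[-2L,2L]$ and rounding them to multiples of $\eta$. Otherwise put $H_{kQ}=0$. Let $H_Q=\sum_kH_{kQ}$.

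**Algorithm 2.** The parameters are $\eta$, an integer $R\le n$, and a $d$-th power $J$. Let $J_0$ be the largest $d$-th power not exceeding $\min(R,N^{1/(1+\gamma)})$. Partition $[0,1]^d$ into $J$ *fine* cubes, and separately into $J_0$ *coarse* cubes. Let $Q_r$ be the fine cube containing $X_r^t$. Fix a sup-norm $J_0^{-s/d}$-net $\mathcal F\subset\mathcal H$ with $\log|\mathcal F|\le CJ_0$, which exists by Kolmogorov and Tikhomirov (1959). In each arm:

1. Site $k$ sends its least squares fit $f_k\in\mathcal F$, and says in which coarse cubes it is active.
2. For $r\le R$, it sends $H_{kQ_r}$ and computes $\Delta_{kr}=\hat\beta_{kQ_r}-\beta_{Q_r}(f_k)$, with $\Delta_{kr}=0$ if it is inactive. It truncates these $qR$ coordinates to $[-2^{qR},2^{qR}]$ and encodes them by Lemma A.1. Call the decoded vectors $\check\Delta_{kr}$.
3. On each coarse cube, the server sets $\tilde m=f_k$ for the first active site $k$. It computes
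$$\check m_r=\phi_{Q_r}(X_r^t)^\top H_{Q_r}^{-1}\sum_kH_{kQ_r}\{\beta_{Q_r}(f_k)+\check\Delta_{kr}\},$$
$$\hat\mu=P_n\tilde m+\frac1R\sum_{r\le R}\{\check m_r-\tilde m(X_r^t)\},$$
and truncates $\hat\mu$ to $[-L-1,L+1]$. Undefined quantities are set to zero.

Output $\hat\tau=\hat\mu_1-\hat\mu_0$.

**Theorem 3 (Collaboration without propensity models).** *Suppose $B\gg N^{d/(2s)}$ and $n/N\to\lambda\in(0,\infty]$. Algorithm 2 can be tuned to use at most $B$ bits so that, for every model in $\mathcal P$,*
$$\sqrt N(\hat\tau-\tau)\to_d\mathcal N(0,v_*^2),\qquad v_*^2=\frac{{\rm Var}(m_1(X)-m_0(X))}{\lambda}+\sum_z\mathbb E\frac{\sigma_z^2(X)}{\bar e_z(X)}.$$
*If $\lambda\ge1$, then $v_*^2\le v_{\rm Clb}^2=\sum_z\mathbb E[(Y(z)-\mu_z)^2/\bar e_z(X)]$. Moreover, uniformly over the models in $\mathcal P$ with $\sigma_z^2\le\sigma^2$,*
$$N\,\mathbb E(\hat\tau-\tau)^2\le\frac Nn{\rm Var}(m_1(X)-m_0(X))+\sigma^2\sum_z\mathbb E\frac1{\bar e_z(X)}+o(1).\tag{4}$$

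GKJ obtain the variance $v_*^2$ for their augmented estimator under rate conditions on both nuisance models. Their nonparametric implementation is stated for $d\le8$.

### 4.2 Rates at every budget

For $0\le\alpha<d$, let $\mathcal P_\alpha\subset\mathcal P$ impose the following condition. For every $l\ge0$, each $e^{(k,z)}$ is within $L^1$ distance $L2^{-l\alpha}$ of a function that is constant on dyadic cubes of side $2^{-l}$.

Then $\mathcal P_0=\mathcal P$. For $d\ge2$ and suitable $L$, the class $\mathcal P_1$ allows Lipschitz scores and convex eligibility regions. Put
$$r_\alpha(N,B)=\frac1N+(NB)^{-\frac{2(s+\alpha)}{2s+d}}+B^{-1-\frac{2(s+\alpha)}{d-\alpha}}.$$

**Theorem 4 (Minimax rate).** *Let $N\ge2$ and $B\ge1$.*

1. *Every $B$-bit protocol, even a locally informed one, has $\sup_{\mathcal P_\alpha}\mathbb E(\hat\tau-\tau)^2\ge r_\alpha(N,B)/C$.*
2. *For $\alpha=0$, a one-round $B$-bit protocol has risk at most $Cr_0(N,B)$ on $\mathcal P$.*
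3. *For $\alpha>0$, a $B$-bit protocol has risk at most $C(\log N)^Cr_\alpha(N,B)$ on $\mathcal P_\alpha$.*

*The protocols in parts 2 and 3 do not know the propensity scores.*

Under overall overlap alone, the parametric rate is therefore attainable uniformly if and only if $B\gtrsim N^{d/(2s)}$. For general $\alpha$, and ignoring logarithms, the required budget is $N^\xi$ with
$$\xi=\max\Big\{\frac{d-2\alpha}{2(s+\alpha)},\ \frac{d-\alpha}{2s+d+\alpha}\Big\}.$$

## 5 Conclusion

The comparison between collaboration and meta-analysis depends on a communication threshold. Below it, local weights are exactly minimax. Above it, the collaborative variance is attainable without propensity models.

The lower bounds are worst-case statements, and their hard instances change with $N$. We keep $K$ fixed and do not address privacy or the computational cost of searching $\mathcal F$. The exact constant at $B\asymp N^{d/(2s)}$ and the logarithmic factors for $\alpha>0$ remain open.

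## Appendix A: Proofs

Throughout, fix $b\in(1/\gamma,1)$. Transcripts include the public randomness.

### A.1 Preliminaries

**Lemma A.1 (Quantization).** *A vector $v\in[-2^D,2^D]^D$ has a randomized encoding of at most $6D$ bits whose decoded coordinates are independent and unbiased, with variances at most $|v|^2/D+4^{-D}$.*

*Proof.* Let $\delta$ be the least of $2^{-D},2^{-D+1},\dots,2^D$ with $\delta\ge|v|/\sqrt D$. Naming it takes at most $2D$ bits. Round each $v_i/\delta$ to an adjacent integer, independently and without bias. The decoded variance is at most $\delta^2/4$. The absolute values of the integers sum to at most $2D$, so signs and unary codes take at most $4D$ bits. ∎

**Lemma A.2 (Gram matrices).** *Let $\mathcal G=\{\int\phi\phi^\top g\,dx:0\le g\le L\}$. Then*
$$\kappa(\eta):=\eta+\sup\{\|G\|:G\in\mathcal G,\ \lambda_{\min}(G)\le2\eta\}\to0\quad\text{as }\eta\to0.$$

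*Proof.* The set $\mathcal G$ is compact, being a continuous image of a weak-* compact set. A nonzero polynomial vanishes only on a null set, so the only singular member of $\mathcal G$ is zero. ∎

The next lemma rests on two published results.

- *Hadar et al. (2019, inequality (10), Theorems 4 and 5).* Suppose Alice and Bob hold the two coordinates of i.i.d. standard Gaussian pairs with correlation $r$. The law $\mathbb P_r$ of a $B$-bit transcript satisfies ${\rm KL}(\mathbb P_r\|\mathbb P_0)\le r^2B$.
- *Blackwell (1953).* Fix a nondegenerate prior on a binary parameter. If the posterior probability under one experiment dominates that under another in convex order, then a Markov kernel transforms the first experiment into the second.

**Lemma A.3 (Decoupling).** *Let $\theta$ be a vector of independent signs with arbitrary known means, and let $\theta'$ be an independent copy. Let $\xi_j$ be independent standard Gaussians, and let $0\le\rho_j\le\rho$ be known. Bob holds $\theta$. Alice holds either $(\rho_j\theta_j+\xi_j)_j$ or $(\rho_j\theta'_j+\xi_j)_j$. The two laws of a $B$-bit transcript are within total variation $C\rho\sqrt B$, for an absolute constant $C$.*

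*Proof.* Let $\chi=\varphi/(1-\Phi)$ be the Gaussian hazard function. It is increasing, and $C_0=\sup_{x\ge0}\chi(x)/\chi(x-1)$ is finite. Put $r=3C_0\rho$. We may assume $r\le1/2$, since otherwise the claim is trivial.

Coordinates with $\rho_j=0$ or deterministic $\theta_j$ can be generated locally. For any other coordinate, give Bob $U$ and Alice $U'$, standard Gaussians with correlation $r$. Bob sets $\theta_j={\rm sign}(U-x_0)$, with $x_0$ chosen to give the right mean. We show that Alice can generate $Y=\rho_j\theta_j+\xi_j$ from $U'$.

Her posterior probability of $\theta_j=1$ at $U'=x$ is
$$p_1(x)=\Phi\big((rx-x_0)/\sqrt{1-r^2}\big).$$
Since $\varphi/\{\Phi(1-\Phi)\}\ge\sqrt{2/\pi}$, the derivative of ${\rm logit}\,p_1$ is at least $r\sqrt{2/\pi}\ge2C_0\rho$.

Let $T$ be the increasing map that transports $\mathcal N(0,1)$ to the law of $Y$. Then $|T(x)-x|\le\rho\le1/2$, and the hazard of $Y$ at $y$ is at least $\chi(y-\rho)$. The derivative $T'(x)$ equals $\chi(x)$ divided by the hazard of $Y$ at $T(x)$. Hence $T'(x)\le\chi(x)/\chi(x-1)\le C_0$ for $x\ge0$, and by reflection $T'\le C_0$ everywhere.

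The posterior $p_2(x)=\mathbb P(\theta_j=1\mid Y=T(x))$ has logit equal to a constant plus $2\rho_jT(x)$. So ${\rm logit}\,p_1-{\rm logit}\,p_2$ is nondecreasing. The two posteriors have equal means under $\mathcal N(0,1)$, so $p_1-p_2$ passes from nonpositive to nonnegative at some point $x_1$. For smooth convex $F$, monotonicity of $p_2$ gives
$$\mathbb E[F(p_1)-F(p_2)]\ge\mathbb E\big[\{F'(p_2)-F'(p_2(x_1))\}(p_1-p_2)\big]\ge0.$$
Blackwell's theorem now supplies Alice's kernel.

Applied to independent Gaussians, the same local maps produce the second experiment. The inequality of Hadar et al. and Pinsker's inequality finish the proof. ∎

**Lemma A.4 (Summing shared signs).** *Let $(A_j,A'_j)$, $j\le M$, be i.i.d. uniform on the six pairs $(\theta,\theta),(\theta,*),(*,\theta)$ with $\theta=\pm1$. Let $\theta_j$ be the sign in pair $j$. Alice holds $A$ and Bob holds $A'$. For an absolute $c_0>0$, every estimate $T$ based on a $B$-bit transcript satisfies*
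$$\mathbb E\Big(T-\sum_j\theta_j\Big)^2\ge c_0M-2B.$$

*Proof.* By fixing the randomness, we may assume the protocol is deterministic. For a law $\nu$ on any number of pairs, define
$$\mathcal V(\nu)=\min_{g,g'}\mathbb E_\nu\Big(\sum_j\theta_j-g(A)-g'(A')\Big)^2.$$
Call $\nu$ *rectangular* if its density with respect to the i.i.d. law has the form $u(A)u'(A')$. Under such a law, $A'_1$ and $A_{>1}$ are independent given $W=(A_1,A'_{>1})$. The expectation above is therefore at least
$$\mathbb E\,{\rm Var}(\theta_1-g'(A')\mid W)+\mathbb E\,{\rm Var}\Big(\sum_{j>1}\theta_j-g(A)\,\Big|\,W\Big).$$
With $A'_{>1}$ fixed, the conditional mean subtracted in the first term is a function of $A_1$. With $A_1$ fixed, the one subtracted in the second term is a function of $A'_{>1}$. Hence
$$\mathcal V(\nu)\ge\mathbb E\mathcal V\big(\mathcal L(A_1,A'_1\mid A'_{>1})\big)+\mathbb E\mathcal V\big(\mathcal L(A_{>1},A'_{>1}\mid A_1)\big).$$
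The last conditional law is again rectangular, so the inequality can be iterated. The posterior given the transcript $\Pi$ is rectangular, and we obtain
$$\mathbb E\Big(T-\sum_j\theta_j\Big)^2\ge\sum_j\mathbb E\mathcal V(\nu_j),\qquad \nu_j=\mathcal L(A_j,A'_j\mid\Pi,A_{<j},A'_{>j}).$$

For a law on one pair, put $\mathcal I(\nu)=2-\mathsf H_\nu(A\mid A')-\mathsf H_\nu(A'\mid A)$, with entropy in bits. Each symbol has two possible partners, so $\mathcal I\ge0$. Conditioning reduces entropy, so the chain rule gives
$$\sum_j\mathsf H(A_j\mid\Pi,A_{<j},A'_{\ge j})\ge\mathsf H(A\mid\Pi,A')\ge M-B.$$
Together with the symmetric bound, this yields $\sum_j\mathbb E\mathcal I(\nu_j)\le2B$.

It remains to show that $\mathcal V+\mathcal I\ge c_0$ on one pair. The six pairs are the edges of a connected cycle, so the continuous function $\mathcal I$ vanishes only at the uniform law. Near that law, $\mathcal V$ is bounded below, because $\theta$ is not of the form $g(A)+g'(A')$. Indeed, such a form would force $g(1)-g(-1)$, $g'(1)-g'(-1)$ and their sum all to equal $2$. Compactness completes the proof. ∎

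### A.2 Proof of Proposition 1

The three sets of weights are nested. By Cauchy–Schwarz, the unique unrestricted minimizer is $w_k=\omega_k/\sum_r\omega_r$, and the best constants are the inverse-variance weights. This gives both formulas and the first equality condition. On a product support, varying one coordinate in $\sum_kw_k(\omega_k)=1$ shows that each $w_k$ is constant.

For (3), consider the linear map between finite-dimensional Hilbert spaces
$$\mathcal A:\bigoplus_kL^2(\omega_k)\to L^2(\Lambda),\qquad \mathcal Aa=\sum_k\sqrt{\omega_k}\,a_k(\omega_k).$$
Then $V_{\rm Loc}=\min\{\|a\|^2:\mathcal Aa=1\}$, and the sum in (3) is $\|\mathcal A^*g\|^2$.

If $1$ is in the range of $\mathcal A$, solve $\mathcal A\mathcal A^*g_0=1$. The minimum-norm solution is $\mathcal A^*g_0$, so $V_{\rm Loc}=\|\mathcal A^*g_0\|^2=\mathbb Eg_0$. Take $g=g_0/V_{\rm Loc}$. Otherwise $V_{\rm Loc}=\infty$, and some $g\in\ker\mathcal A^*$ has $\mathbb Eg=1$. ∎

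### A.3 Proof of Theorem 2

**Upper bounds.** The large-budget bound is (4), proved in Section A.4. For small budgets, suppose both values of $V_{\rm Loc}$ are finite, and take $\log N\ll R\ll B$. Algorithm 1 then uses $O(R+\log N)=o(B)$ bits.

On a histogram cube of $e_kP$-mass $p$, the expected squared error of $f_k$ is at most $C/(N_0p)+o(1)$. Summing over cubes gives $\mathbb E\int(f_k-m)^2e_k\,dP=o(1)$, uniformly over the class. Conditioning on the first $N_0$ individuals and using $n\gg N$, we get
$$\hat\mu_{ka}-P[m\mathbf 1\{e_k=a\}]=\frac1{(N-N_0)a}\sum_{i\in\mathcal D_k,\ i>N_0}\mathbf 1\{e_k(X_i)=a\}\varepsilon_i+o_{L^2}(N^{-1/2}).$$
Rounding and truncation preserve this expansion, because the left side has fourth moment $O(N^{-2})$. The leading terms are uncorrelated across $(k,z,a)$, with variances $\sigma^2P(e_k=a)/\{a(N-N_0)\}$.

By Hoeffding's inequality, outside an event of probability $o(1/N)$, all empirical stratum frequencies are within a deterministic $o(1)$ of their $\Lambda_z$-masses. Every stratum then appears, so $\hat w$ is exactly admissible and
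$$\sum_{k,a}\hat w_k(a)P[m\mathbf 1\{e_k=a\}]=\mu.$$
Also, $\hat w$ minimizes a strictly convex quadratic with converging coefficients over a fixed affine set. It is therefore within $o(1)$ of the optimal local weights. The risk bound follows, since the output is bounded on the exceptional event.

**A prior.** Let $P$ be uniform and let the noise be $\mathcal N(0,\sigma^2)$. Partition $[0,1]^d$ into $J\le N^b$ equal cubes and select $M$ of them. Fix a smooth nonzero $\psi$, compactly supported in $(0,1)^d$, with $0\le\psi\le1$ and integral $\bar\psi$. Let $\psi_j$ be its rescaling to selected cube $j$.

Take $g_z$ from (3), and choose $u_0>0$ with $\epsilon:=u_0\max_z\|g_z\|_\infty<1$. Independently in the two arms:

1. Draw $u_z$ from the density $u_0^{-1}\cos^2(\pi u/(2u_0))$ on $[-u_0,u_0]$. Its Fisher information is $\pi^2/u_0^2$.
2. Draw the propensity vectors $\omega^{jz}$ of the selected cubes independently from $\Lambda_z$. Elsewhere use a fixed support point.
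3. Draw conditionally independent signs $\theta_{jz}$ with means $u_zg_z(\omega^{jz})$, and put $m_z=t\sum_j\theta_{jz}\psi_j$.

These models lie in $\mathcal P$ when $t\le c_\psi J^{-s/d}$, for a constant $c_\psi>0$. Put $a=t\bar\psi M/J$. Since $|\tau|\le2a$, we may truncate any estimator to $[-2a,2a]$, after which its loss is at most $16a^2$.

**Lemma A.5.** *Under this prior, every locally informed $B$-bit protocol satisfies*
$$\frac{\mathbb E(\hat\tau-\tau)^2}{a^2}\ge\sum_z\left[\frac{t^2NM/J}{\sigma^2(1-\epsilon)V_{\rm Loc}(\Lambda_z)}+\frac{\pi^2}{u_0^2}\right]^{-1}-C\Big(t\sqrt{\frac{NB}J}+\frac1{\sqrt M}+\frac1N\Big).\tag{5}$$
*If $g_z$ is instead proportional to $1/\sum_k\omega_k$ with mean one, then (5) holds with $V_{\rm Clb}$ in place of $V_{\rm Loc}$ and without the term involving $B$.*

*Proof.* Given $u$, the variable $\tau/a$ has mean $u_1-u_0$ and variance at most $2/M$. At a cost of $C/\sqrt M$, we may therefore study $\hat\tau/a$ as an estimator of $u_1-u_0$.

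*Step 1: decouple the sites.* Let $g_{kz}(\omega_k)=\mathbb E(g_z\mid\omega_k)$. Go through the $2K$ pairs $(k,z)$ in turn. At step $(k,z)$, generate site $k$'s arm-$z$ outcomes from fresh signs with means $u_zg_{kz}(\omega_k^{jz})$, in place of the $\theta_{jz}$. Leave everything else unchanged.

To bound the effect of one step, let $W$ consist of $u$ and all of site $k$'s input except its arm-$z$ outcomes. The likelihood of $W$ depends on the variables $(\omega^{jz},\theta_{jz})_j$ only through the coordinates $\omega^{jz}_k$. Given $W$, the signs $\theta_{jz}$ are thus independent with means $u_zg_{kz}(\omega_k^{jz})$, and the fresh signs form an independent copy.

Make $W$ public and let Alice play site $k$. An orthogonal transformation reduces her arm-$z$ outcomes in cube $j$ to pure noise and one statistic
$$\rho_j\theta_{jz}+\xi_j,\qquad \rho_j^2=\frac{t^2}{\sigma^2}\sum_{i\in\mathcal D_k}\psi_j(X_i)^2.$$
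Bob holds $(\theta_{jz})_j$ and plays all other sites. He samples their inputs from their conditional law given $W$ and these signs. This is valid because Alice's noise and fresh signs are conditionally independent of those inputs.

Outside an event of probability at most $Je^{-N/(3J)}\le C/N$, every $\rho_j^2$ is at most $2t^2N/(\sigma^2J)$. By Lemma A.3, the $2K$ steps change the joint law of $u$ and the transcript by at most $C(t\sqrt{NB/J}+1/N)$ in total variation. The target sample has a fixed law and counts as public randomness.

*Step 2: bound the remaining information.* In the decoupled experiment, reveal all propensity vectors and all $(X_i,S_i)$. Their law does not depend on $u$. The statistics indexed by $(k,z,j)$ are now conditionally independent, with densities
$$\bar f(y)\{1+u_zg_{kz}\tanh(\rho y)\},\qquad \bar f(y)=e^{-\rho^2/2}\varphi(y)\cosh(\rho y),$$
where $\rho$ is the corresponding $\rho_j$. We have
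$$\int\bar f(y)\tanh^2(\rho y)\,dy\le e^{-\rho^2/2}\int\varphi(y)\,\rho y\sinh(\rho y)\,dy=\rho^2.$$
So each statistic carries Fisher information at most $g_{kz}^2\rho^2/(1-\epsilon)$ about $u_z$. Given the propensity vectors, $\mathbb E\rho^2\le t^2N\omega_k^{jz}/(\sigma^2J)$. By (3), the expected information matrix $\bar I$ is diagonal, with entries at most the first fraction in the brackets of (5).

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $v^\top u$ below by $v^\top(\bar I+I_{\rm prior})^{-1}v$. Taking $v=(1,-1)$ proves (5).

For the last claim, omit Step 1 and pool all outcomes in each cube and arm into one statistic. Step 2 then applies with $\mathbb E[g_z^2\sum_k\omega_k]=1/V_{\rm Clb}(\Lambda_z)$. ∎

**Lower bounds.** If $B\ll N^{1/\gamma}$, choose
$$\max(B,N^{1/(2\gamma)})\ll J\ll N^{1/\gamma},\qquad M=J,\qquad t=A/\sqrt N,$$
with $A$ fixed. The Hölder constraint holds for large $N$. By Hoeffding's inequality, the prior gives $\mathcal P_N(\Lambda)$ probability $1-o(1)$. The complement contributes $o(a^2)$ to the Bayes risk, and the error term in (5) vanishes. Hence
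$$\liminf_N\mathcal M_N(B)\ge A^2\bar\psi^2\sum_z\left[\frac{A^2}{\sigma^2(1-\epsilon)V_{\rm Loc}(\Lambda_z)}+\frac{\pi^2}{u_0^2}\right]^{-1}.$$
Let $A\to\infty$, then $u_0\to0$ and $\bar\psi\to1$. For large budgets, argue in the same way with $J\asymp N^{1/(2\gamma)}$ and the last claim of Lemma A.5. ∎

### A.4 Proof of Theorem 3

Fix an arm. Let $v_J$ be the $L^2(\bar eP)$ projection of $1/\bar e$ onto the piecewise polynomials of degree at most $\ell$ on the fine cubes.

**Lemma A.6.** *Let $\eta$ be sufficiently small, $N\ge N_\eta$, $1\le R\le cN$ and $N^{1/(1+\gamma)}\le J\le N^b$. Algorithm 2 uses at most $C_\eta R$ bits. Uniformly over $\mathcal P$,*
$$\hat\mu-\mu=(P_n-P)m+\frac1N\sum_k\sum_{i\in\mathcal D_k}v_J(X_i)\varepsilon_i+{\rm Rem},$$
$$\mathbb E\,{\rm Rem}^2\le\frac{C\kappa(\eta)}N+C_\eta\Big(R^{-1-\gamma}+\frac J{NR}+J^{-\gamma}\Big).\tag{6}$$

*Proof.* The bit count follows from $J_0\le R$ and Lemma A.1. Put $\delta^2=R^{-\gamma}+J/N$. Each of $J_0^{-\gamma}$, $J_0/N$ and $J^{-\gamma}$ is at most $C\delta^2$.

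*Step 1: the design.* Let $G_{kQ}=\mathbb E\hat G_{kQ}\in\mathcal G$. By overlap, $G_Q:=\sum_kG_{kQ}\succeq(c/L)I$. Let $\mathcal E$ be the event that $\|\hat G_{kQ}-G_{kQ}\|\le\eta$ for all sites and all coarse and fine cubes. Bernstein's inequality gives
$$\mathbb P(\mathcal E^c)\le CJe^{-\eta^2N/(CJ)}\le N^{-4}.$$
On $\mathcal E$, an inactive site has $\|G_{kQ}\|\le\kappa(\eta)$. Thus $\|H_Q-G_Q\|\le C\kappa(\eta)$. For small $\eta$, it follows that $\|H_Q^{-1}\|\le C$ and every cube has an active site.

The event $\mathcal E$ depends only on the design $(X_i,S_i)_i$. Given the design, the errors are independent, centered and sub-Gaussian. In Steps 2–5, expectations are restricted to $\mathcal E$.

*Step 2: the coarse fits.* Write $\|h\|_k^2=\sum_{i\in\mathcal D_k}h(X_i)^2$ and $h_k=f_k-m$. Comparing $f_k$ with the net point nearest to $m$ gives
$$\tfrac12\mathbb E\|h_k\|_k^2\le NJ_0^{-\gamma}+\mathbb E\max_{f\in\mathcal F}\big\{2\langle\varepsilon,f-m\rangle_k-\tfrac12\|f-m\|_k^2\big\}.$$
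Each expression in braces has exponential moment at most one at $1/(4L^2)$. The expected maximum is therefore at most $4L^2\log|\mathcal F|$, and $\mathbb E\|h_k\|_k^2\le CN\delta^2$.

By Taylor's theorem, $|f-\phi_Q^\top\beta_Q(f)|\le C|Q|^{s/d}$ on $Q$ for $f\in2\mathcal H$. If $k$ is active in $Q$, the eigenvalue bound then gives
$$|Q|\,|\beta_Q(h_k)|^2\le C_\eta\Big\{\frac1N\sum_{i\in\mathcal D_k,\,X_i\in Q}h_k(X_i)^2+|Q|^{1+\gamma}\Big\}.$$
Summing over either grid,
$$\mathbb E\sum_{Q:\,k\text{ active}}|Q|\,|\beta_Q(h_k)|^2\le C_\eta\delta^2.\tag{7}$$
For the coarse grid, this implies $\mathbb EP(\tilde m-m)^2\le C_\eta\delta^2$.

*Step 3: the fine fits.* On each fine cube, define $\hat m=\phi_Q^\top H_Q^{-1}\sum_kH_{kQ}\hat\beta_{kQ}$. An active site satisfies
$$\hat\beta_{kQ}-\beta_Q(m)=\hat G_{kQ}^{-1}\frac JN\sum_{i\in\mathcal D_k,\,X_i\in Q}\phi_Q(X_i)\varepsilon_i+O_\eta(J^{-s/d}).\tag{8}$$
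The noise term has conditional second moment at most $C_\eta J/N$ and fourth moment at most $C_\eta$. With (7), this gives
$$\mathbb EP(\hat m-m)^2+\mathbb E|\Delta_{kr}|^2\le C_\eta\delta^2,\qquad \mathbb E|\Delta_{kr}|^4\le C_\eta.$$

*Step 4: sampling and quantization.* Let $P_R$ be the empirical law of the first $R$ target points. Before the final truncation,
$$\begin{aligned}\hat\mu-\mu={}&(P_n-P)m+P(\hat m-m)+(P_n-P)(\tilde m-m)\\&+(P_R-P)(\hat m-\tilde m)+\frac1R\sum_r\{\check m_r-\hat m(X_r^t)\}.\end{aligned}$$
The functions $\hat m$ and $\tilde m$ are independent of the target sample. So the third and fourth terms have second moments at most $C_\eta\delta^2/R$.

The last term averages the errors $\check\Delta_{kr}-\Delta_{kr}$ with bounded coefficients. Rounding errors are conditionally independent and centered, and contribute at most $C_\eta(\delta^2/R+4^{-R})$. Truncation changes a coordinate $x$ by at most $2^{-R}x^2$, and contributes at most $C_\eta4^{-R}$. Both bounds are absorbed by (6).

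*Step 5: the leading noise term.* Put $b_Q=|Q|^{-1}\int_Q\phi_Q\,dP$, $u=H_Q^{-1}b_Q$ and $u^*=G_Q^{-1}b_Q$. On $Q$ we have $v_J=\phi_Q^\top u^*$, which is bounded, and $|u-u^*|\le C\kappa(\eta)$. By (8),
$$P(\hat m-m)=\frac1N\sum_k\sum_{i\in\mathcal D_k}v_i\varepsilon_i+O_\eta(J^{-s/d}),$$
where $v_i=\phi_Q(X_i)^\top\hat G_{kQ}^{-1}H_{kQ}u$ for active sites and $v_i=0$ otherwise. For an active site,
$$\begin{aligned}\frac JN\sum_{i\in\mathcal D_k,\,X_i\in Q}\{v_i-v_J(X_i)\}^2&=|\hat G_{kQ}^{-1/2}(H_{kQ}u-\hat G_{kQ}u^*)|^2\\&\le\frac C\eta\|H_{kQ}-\hat G_{kQ}\|^2+C|u-u^*|^2\le C\kappa(\eta).\end{aligned}$$
For an inactive site, the left side is $u^{*\top}\hat G_{kQ}u^*\le C\kappa(\eta)$. Replacing $v_i$ by $v_J(X_i)$ therefore costs at most $C\kappa(\eta)/N$ in mean square.

*Step 6: truncation.* Let $U$ be the sum of the two leading terms in the lemma. Then $\mathbb EU^4\le CN^{-2}$. On $\mathcal E$, truncating $\hat\mu$ increases $|{\rm Rem}|$ by at most $U^2$. On $\mathcal E^c$, we have $|{\rm Rem}|\le C+|U|$. Both contributions to the second moment are $O(N^{-2})$, and $N^{-2}\le J/(NR)$. ∎

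To prove the theorem, put $A_N=\min(B/N^{1/\gamma},\log N)\to\infty$, and take
$$R=\lfloor A_NN^{1/\gamma}/C_\eta\rfloor,\qquad J\asymp\sqrt{A_N}\,N^{1/\gamma}.$$
For fixed $\eta$, the second term of (6) is $o(1/N)$. Letting $\eta\to0$ sufficiently slowly gives $\sup_{\mathcal P}N\,\mathbb E\,{\rm Rem}^2\to0$.

The noise terms of the two arms and the target-sample term are uncorrelated. Projection gives $P(\bar ev_J^2)\le P(1/\bar e)$, which proves (4). For a fixed model, $v_J\to1/\bar e$ in $L^2(\bar eP)$, so the ordinary central limit theorem gives the stated limit. Finally, Cauchy–Schwarz and $\bar e_1+\bar e_0\le1$ give
$$\sum_z\frac{(m_z-\mu_z)^2}{\bar e_z}\ge(m_1-m_0-\tau)^2.$$
Taking expectations shows that $v_*^2\le v_{\rm Clb}^2$ when $\lambda\ge1$. ∎

### A.5 Proof of Theorem 4

**Part 1.** Two Gaussian models with $m_1\equiv\pm N^{-1/2}$ and $m_0\equiv0$ have bounded Kullback–Leibler divergence. This gives the lower bound $1/(CN)$. We may therefore assume that $N$ is large and $B\le N^{1/\gamma}$, since $r_\alpha\le3/N$ for larger budgets.

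In both constructions below, $J$ is a power of $2^d$ and $M=\lfloor J^{1-\alpha/d}\rfloor$. Each propensity score is constant on every one of the $J$ cubes, and takes a single value outside the $M$ selected cubes. It is thus within $M/J\le J^{-\alpha/d}$ of a constant in $L^1$, so the models belong to $\mathcal P_\alpha$.

*The second term.* Use Lemma A.5 with $\sigma=1$ and each $\Lambda_z$ uniform on $\{(c,0),(0,c),(c,c)\}$, leaving any further sites empty. Then $V_{\rm Loc}=\infty$. Take the least $J\ge(NB)^{1/(1+\gamma)}$, and $t=c'J^{-s/d}$. Then $J\le N^b$ and $t\sqrt{NB/J}\le c'$. For small $c'$ and large $N$, the right side of (5) is bounded below by a positive constant. The risk is thus at least a constant times
$$a^2\asymp J^{-2(s+\alpha)/d}\asymp(NB)^{-2(s+\alpha)/(2s+d)}.$$

*The third term.* Take the least $J$ with $M\ge4B/c_0$, and draw pairs as in Lemma A.4. Put $m_0=0$ and $m_1=t\sum_j\theta_j\psi_j$, with $t=c_\psi J^{-s/d}$.

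Alice and Bob simulate sites 1 and 2. For each individual, they publicly draw a uniform covariate, standard Gaussian noise and a tentative label. The label equals each $(k,z)\in\{1,2\}\times\{0,1\}$ with probability $c$, and is otherwise $\emptyset$. A site discards its treated individuals in cubes where its symbol is $*$, and keeps all its other individuals.

Overall overlap holds because $(*,*)$ never occurs. Each party knows its own propensity scores and can compute all its retained outcomes. Since $\tau=(t\bar\psi/J)\sum_j\theta_j$, Lemma A.4 gives risk at least
$$\frac{t^2\bar\psi^2}{J^2}\cdot\frac{c_0M}2\asymp B^{-1-2(s+\alpha)/(d-\alpha)}.$$

**Part 2.** Again we may assume $B\le N^{1/\gamma}$. If $N$ or $B$ is bounded by a constant, output zero. Otherwise apply Lemma A.6 with fixed $\eta$, $R\asymp B$ and $J\asymp(NR)^{1/(1+\gamma)}$. The leading terms have second moment $O(1/N)$, and (6) is $O(r_0)$.

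**Part 3.** We may assume that $N$ is large and $B\le N$. Let $R=\lfloor B/(C\log^2N)\rfloor$. If $R=0$, the estimate zero satisfies the claim. Otherwise fix an arm, and use the dyadic cubes of levels $0,\dots,\bar l$, where $2^{\bar ld}\asymp N^{1/\gamma}$.

*Step 1: coverage.* Put
$$a_{kQ}=\frac{P(e_k\mathbf 1_Q)}{P(Q)},\qquad \hat a_{kQ}=\frac{\#\{i\in\mathcal D_k:X_i\in Q\}}{NP_n(Q)},\qquad\zeta=\frac c{16K\bar l}.$$
By Bernstein's inequality, with probability at least $1-N^{-4}$, all sites and cubes satisfy
$$|\hat a_{kQ}-a_{kQ}|\le\zeta,\qquad\|\hat G_{kQ}-G_{kQ}\|\le\zeta,\qquad P_n(Q)\le2L|Q|.$$
Condition on a design and a target sample in this event. Its complement is negligible, because the final estimate will be truncated to $[-L,L]$, with undefined quantities set to zero.

Say that $k$ *covers* a cube $Q$ of level $l$ if $\hat a_{kQ}\ge c/(2K)-4\zeta l$. By overlap, every cube is covered by some site. A covering site has $(G_{kQ})_{11}\ge c/(8KL)$, so Lemma A.2 gives $\|\hat G_{kQ}^{-1}\|\le C$.

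Call $Q$ a *gap* of $k$ if $k$ covers its parent $Q'$ but not $Q$. Then $a_{kQ'}-a_{kQ}\ge2\zeta$. For any constant $y$,
$$|Q|\,|a_{kQ'}-a_{kQ}|\le C\int_{Q'}|e_k-y|\,dx.$$
By the definition of $\mathcal P_\alpha$, the number $M_{kl}$ of gaps of side $h=2^{-l}$ therefore satisfies
$$M_{kl}\le C\bar l\,h^{\alpha-d}.\tag{9}$$

*Step 2: a telescoping sum.* The root is owned by its first covering site, $k_0$. A child cube keeps its parent's owner if that site covers it. Otherwise it is *handed over* to its first covering site. Let $\hat m$ be the owner's polynomial fit on each finest cube. By (8), $P_n\hat m$ estimates $P_nm$ with mean squared error $O(1/N)$.

For a site $k$ covering $Q$ and a point $x\in Q$, descend from $Q$ towards $x$ as long as $k$ covers the next cube. Let $F_{kQ}(x)$ be the value at $x$ of its fit on the last cube reached. Site $k$ can compute this function alone. For a handover of $Q$ from $k$ to $k'$, define
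$$D_Q=P_n\big[\mathbf 1_Q\,(F_{k'Q}-\phi_{Q'}^\top\hat\beta_{kQ'})\big].$$
Telescoping along the successive owners of each point gives
$$P_n\hat m=P_nF_{k_0,\rm root}+\sum_{Q\text{ handed over}}D_Q.\tag{10}$$

At side length $h$, the analogue of (8) shows that $D_Q$ is a deterministic term of size $O(h^{d+s})$ plus $N^{-1}\sum_iv_i\varepsilon_i$. The weights $v_i$ vanish outside $Q'$. They are $O(\bar l)$, since each record enters at most $\bar l+1$ fits. Hence
$$\mathbb ED_Q^2\le C(h^{2d+2s}+\bar l^2h^d/N).\tag{11}$$
By (9), the sum of the $D_Q$ at one level has second moment at most $C\bar l^2(h^{2(s+\alpha)}+1/N)$.

*Step 3: the protocol.* Put $h_*=(NR)^{-1/(2s+d)}$, and omit from (10) the levels with $h<h_*$. The sites identify $k_0$, which reports the root term.

At each retained level, site $k$ announces $M_{kl}$. It names all its gaps if $M_{kl}\le R$, and otherwise names $R$ gaps drawn uniformly with replacement. For each named cube, every site reports which cubes it covers on the path from the root. This determines whether the cube was handed over from $k$. If so, the two sites involved report their parts of $D_Q$. If not, the cube contributes zero. The server multiplies the average contribution by $M_{kl}$ and sums over $k$ and $l$.

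Reported numbers are truncated to $[-N,N]$ and rounded to precision $N^{-2}$. Truncation occurs with probability $O(N^{-4})$ by sub-Gaussianity, and rounding changes the estimate by $O(1/N)$. The total cost is $O(R\log^2N)\le B$ bits.

*Step 4: the risk.* Up to powers of $\bar l$, the omitted levels contribute $h_*^{2(s+\alpha)}+1/N$. The estimates at retained levels are conditionally unbiased. By (9) and (11), the sampling variance at one level is at most
$$C\bar l^4\Big(\frac{h^{2(s+\alpha)}}R+\frac{h^{2\alpha-d}}{NR}\Big).$$
It vanishes unless $M_{kl}>R$, which forces $h\le(C\bar l/R)^{1/(d-\alpha)}$. This bounds the first term by the third term of $r_\alpha(N,R)$, up to logarithms. The second term is monotone in $h\in[h_*,1]$, so it is at most $h_*^{2(s+\alpha)}+1/N$.

Sum over levels and add $\mathbb E(P_nm-\mu)^2\le C/N$. Since $R\asymp B/\log^2N$, the risk is at most $C(\log N)^Cr_\alpha(N,B)$. ∎
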